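# A Subquadratic Strongly Polynomial Algorithm for Weighted Matching in Sparse Graphs

Claude

*Autonomous unpublished manuscript*

We study the minimum-cost perfect matching problem on a general graph with $n$ vertices, $m$ edges and arbitrary real costs. We give a randomized strongly polynomial algorithm whose output is always correct. If maximum cardinality matching takes expected time $O(m^{1+\gamma})$, where $0<\gamma\le 1/2$ is fixed, our algorithm takes expected time $\tilde O(m^{(5+\gamma)/3})$. The Micali–Vazirani algorithm makes this $\tilde O(m^{11/6})$. The almost-linear cardinality algorithm of a recent preprint makes it $O(m^{5/3+\varepsilon})$ for every $\varepsilon>0$. These bounds are polynomially smaller than Gabow's $O(n(m+n\log n))$ when $m\le n^{6/5-\delta}$ and $m\le n^{3/2-\delta}$, respectively, for fixed $\delta>0$.

## I. INTRODUCTION

Let $G=(V,E)$ be an undirected graph with $n$ vertices and $m$ edges. Parallel edges are allowed, and isolated vertices are not. A vertex that a matching does not cover is *exposed*, and a matching with no exposed vertex is *perfect*. Given real costs $c_e$, the problem MCPM asks for a perfect matching $M$ of least cost $c(M)=\sum_{e\in M}c_e$.

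Edmonds' algorithm [5] solves MCPM by $n/2$ searches for augmenting paths. Galil, Micali and Gabow [11] and Ball and Derigs [1, Theorem 3] implement it in $O(nm\log n)$ time. Gabow's $O(n(m+n\log n))$ implementation [10] gives the best published strongly polynomial bound known to us. All these bounds are at least quadratic even when $m=O(n)$. For integer costs of magnitude at most $C$, Duan, Pettie and Su [4] obtain $O(m\sqrt n\log(nC))$, which depends on the size of the numbers. The analogous $O(nm)$ bound for directed shortest paths with real lengths has recently been broken [7, 13].

We obtain a subquadratic bound that is independent of the costs. We use the following subroutine.

**Assumption.** For a fixed $\gamma\in(0,1/2]$, a maximum cardinality matching in a graph with $p$ vertices and edges in all can be found in expected time $O(p^{1+\gamma})$.

This holds for $\gamma=1/2$ by Micali and Vazirani [17]. The main theorem of the preprint [18] gives an algorithm for simple graphs that runs in $p^{1+o(1)}$ time and returns a maximum matching with probability at least $2/3$. One augmenting path search checks the answer, so that theorem implies the assumption for every $\gamma>0$.

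We solve MCPM in expected time $\tilde O(m^{(5+\gamma)/3})$. Throughout, $\tilde O$ hides a power of $\log m$ that may depend on $\gamma$. Real numbers are only added, subtracted, halved and compared, at unit cost. All other operations are on words of $O(\log m)$ bits. We obtain no improvement for $m\ge n^{3/2}$, and we do not retain the determinism or the linear storage of [1].

The algorithm sets all but the $b$ largest costs to zero, rounds, and solves the resulting problem. The solution then breaks the original problem into smaller ones. Section II collects the basic operations. Section III normalizes the costs so that this step removes or separates about $b$ edges. It uses Mądry's version [16] of Räcke's random trees [20]; fitting vertex labels along a spanning tree is familiar from unique games [12]. Section IV carries out the decomposition, combining Tardos's method of fixing variables [21] with the canonical duals of factor-critical graphs [3, 9]. Section V solves the rounded problem except for a few exposed vertices. It adapts the bounded blossoms and pendant vertices of [4], with dual steps computed by cardinality matching as in [19].

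Section VI contains the main step. We cut each search short and move its exposed vertex to a random place in its tree, a device taken from local cut algorithms [8]. We prove that one cardinality matching then halves the expected number of exposed vertices, unless a dual solution separates a large part of the graph. In that case we solve the parts separately and rejoin them by searches, as Lipton and Tarjan do with separators [14]. Section VII combines the steps.

## II. STATES AND SEARCHES

One cardinality matching decides feasibility, and components can be treated separately. So we assume that $G$ is connected and has a perfect matching. In particular $n\le m+1$. We write $\delta(S)$ for the set of edges leaving $S$, and $\operatorname{vol}(S)$ for the sum of the degrees in $S$.

We use the coboundary form of the dual [1, Section III]. A *blossom* is the union of an odd number, at least three, of disjoint *children*, joined in cyclic order by *cycle edges*. Each child is a singleton or a smaller blossom. Given a nested family of blossoms, its *sets* are the blossoms and the singletons. The maximal sets are *nodes*. Each set $S$ has a dual $y_S$, and we put

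$$Y_v=\sum_{S\ni v}y_S,\qquad c'_e=c_e-\sum_{S:\,e\in\delta(S)}y_S .$$

An edge is *tight* if its reduced cost $c'_e$ is zero. A matching *fills* $S$ if it has $(|S|-1)/2$ edges inside $S$. A *state* consists of blossoms, duals and a matching $M$ such that:

- $c'_e\ge0$ for all edges, and $y_S\ge0$ for all blossoms;
- the cycle edges and the edges of $M$ are tight;
- $M$ fills every blossom.

For each vertex $v$ of a blossom $S$, the cycle edges within $S$ contain a perfect matching of $S-v$ that fills all blossoms in $S$. We therefore store only the matching edges between nodes, and the one vertex of each node that is not matched inside it.

Every matching $N$ satisfies

$$c(N)+\sum_{v\notin V(N)}Y_v=\sum_S y_S\bigl(|N\cap\delta(S)|+|S\setminus V(N)|\bigr)+c'(N). \tag{1}$$

The coefficient of $y_S$ is a positive odd integer, and it equals 1 exactly when $N$ fills $S$. In a state, the left side of (1) is thus at least the *objective* $\sum_S y_S$. Equality holds exactly when $N$ is tight and fills every blossom with positive dual. In particular, if $M$ is perfect, it has minimum cost. We then call the state *optimal*.

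A state is *tidy* if every maximal blossom has positive dual. We tidy a state by repeatedly discarding maximal blossoms with dual zero.

A *search* is one iteration of the blossom algorithm. It grows an alternating tree from an exposed root, raises the duals of outer nodes and lowers those of inner nodes. It ends with an augmentation or with an unbounded dual step. The latter is impossible if the graph has a perfect matching. We need four standard properties.

**(S1)** A search preserves the conditions of a state. It changes $Y_v$ only in the tree, where the root is the only exposed vertex. Outer vertices remain outer.

**(S2)** A search may be stopped at any time. Any outer vertex can then be made exposed in place of the root, by exchanging edges along a tight alternating path.

**(S3)** If the costs are even integers, integer duals remain integer. Indeed, the ends of a tight edge have $Y$-values of equal parity, so edges between outer nodes have even reduced costs.

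**(S4)** A search takes $O(m\log m)$ time [1, 11]. If it scans $k$ edges, and $k'$ vertices lie in blossoms when it starts, it takes $O((1+k+k')\log m)$ time.

For the second bound in (S4), note that Algorithm II-B of [1] starts from the values $c_{uv}-Y_u-Y_v$. We store the $Y_v$ instead and create labels when they are first used. This removes its opening and closing passes over the graph. Every remaining operation is charged to a scanned edge, to an initial blossom or one of its vertices, or to one of the $O(1+k+k')$ steps that change the tree.

The *tight graph* of a state has the nodes as its vertices and the tight edges between them as its edges. The operation REMATCH replaces the matching between nodes by a maximum matching of the tight graph. Its expected time is $O(m^{1+\gamma})$.

The next operation plays the role of the postoptimality procedure in [1, Section VII].

**OPEN($v$)**
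1. Remove from $M$ the edge, if any, that leaves the node containing $v$.
2. Rearrange $M$ inside this node so that $v$ is exposed.
3. Discard all blossoms containing $v$, together with their duals.

**Lemma 1.** Opening $k$ vertices takes $O(m)$ time in total and gives a state with at most $2k$ more exposed vertices. No $Y$-value increases. An opened vertex may then be deleted. Alternatively, the costs of its edges may be changed arbitrarily, if its dual is lowered sufficiently.

*Proof.* Discarding nonnegative duals does not decrease any reduced cost. No matching edge leaves a discarded blossom, since that blossom is filled and contains an exposed vertex. No cycle edge of a remaining blossom leaves it either. So we have a state, in which $v$ is exposed and belongs to no blossom. The work is proportional to the lengths of the discarded cycles, plus one final computation of the $Y$-values. ∎

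A graph $H$ is *factor-critical* if $H-v$ has a perfect matching for every $v$. A state on $H$ is *complete* if $V(H)$ is a blossom with dual zero.

**Lemma 2.** Let $H$ be factor-critical with at least three vertices, and let $s\in V(H)$. One search turns optimal states for the components of $H-s$ into a complete state on $H$. Conversely, opening and deleting $s$ turns a complete state into an optimal state on $H-s$.

*Proof.* Add $s$ with a sufficiently low dual and search from it. There is no augmenting path, so an unbounded step is reached. At that point the inner nodes form a set $A$ of single vertices, and the $|A|+1$ outer nodes are odd components of $H-A$. Since $H$ is factor-critical, $A$ is empty and the only outer node is $V(H)$. The converse follows from the definition of OPEN. ∎

## III. NORMALIZING THE COSTS

Subtracting $p_u+p_v$ from each cost $c_{uv}$ does not change the optimal matchings. We want to choose $p$ so that nearly as few costs as possible remain large, at all scales simultaneously.

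Consider a connected graph with polynomially bounded positive weights $w_e$ and lengths $\ell_e$. We use two known results.

- In near-linear time one can find a spanning tree $T$ with $\sum_e w_e d_T(e)\le\kappa\sum_e w_e\ell_e$. Here $d_T(e)$ is the tree distance between the ends of $e$, and $\kappa\ge1$ is polylogarithmic. This is the low-stretch theorem of [6], applied after duplicating edges in proportion to $w_e\ell_e$.
- If the graph has $n'$ vertices, one can sample in near-linear time a subgraph with weights $w'$ such that $\mathbb E\,w'_e=w_e$. With probability $1-O(m^{-2})$, it has $O(n'\log m)$ edges and preserves every cut within a factor 2 [2].

The *load* of an edge $e$ of a spanning tree is the total weight of the edges whose tree paths use $e$. The next lemma is essentially Mądry's [16].

**Lemma 3.** Let a connected weighted graph have $h$ edges, and let $k\ge1$. In $\tilde O(hk)$ time we can choose a random spanning tree $T$ and a spanning forest $F\subseteq T$ with at most $\lceil h/k\rceil$ components, such that
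$$\mathbb E[\operatorname{load}(e)\,\mathbf 1_{e\in F}]\le\beta w_e\quad\text{for all }e,$$
where $\beta=\kappa(2+\ln h)$.

*Proof.* Put $s=\lceil h/k\rceil$. If there are at most $s$ vertices, take $F$ without edges. Otherwise start with $x_e=0$ for all $e$, and repeat the following step.

Put $q_e=\exp(x_e/\kappa)$ and find a tree $T$ for the lengths $q_e/w_e$. Constant-factor accuracy in these lengths suffices, after enlarging $\kappa$. Let $L_e=\operatorname{load}(e)/w_e$ for $e\in T$. Then
$$\sum_{e\in T}q_eL_e=\sum_e w_ed_T(e)\le\kappa\sum_e q_e .$$
Let $L$ be the $s$th largest $L_e$, and let $F=\{e\in T:L_e\le L\}$. Give the pair $(T,F)$ probability $\mu=1/L$, or the remaining probability if that is smaller. Add $\mu\min(L_e,L)$ to $x_e$ for each $e\in T$. Stop when the probabilities sum to 1.

Each increment is at most 1, so a step multiplies $\sum q_e$ by at most $1+2\mu$. Hence $x_e\le\beta$ throughout, which gives the bound on the expected loads. Every step but the last increases $s$ of the $x_e$ by 1. So there are at most $k\beta+1$ steps. ∎

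**Lemma 4.** There is a polylogarithmic $\rho$ with the following property. In $\tilde O(m^{1+\gamma})$ time we can compute costs $r_{uv}=c_{uv}-p_u-p_v$ that, with probability at least $1/2$, satisfy

$$|\{e:|r_e|>2nt\}|\le\rho\,|\{uv\in E:|r_{uv}-q_u-q_v|>t\}| \tag{2}$$

for all $q\in\mathbb R^V$ and all $t\ge0$.

*Proof.* Orient the edges of a connected graph with at most $2m$ edges, and give them real labels $f$. Write $\nabla\xi$ for the differences of a vertex function $\xi$ along the edges. The *residual* of $f$ with respect to a spanning tree is the labeling $f-\nabla\xi$ that vanishes on the tree. It equals the signed sum of $f$ around each fundamental cycle. Thus it is linear in $f$, and is unchanged when a gradient is added to $f$.

We construct a random spanning tree that does not depend on $f$. Start with unit weights. Apply Lemma 3 with $k=m^\gamma$ and contract $F$. If several vertices remain, sparsify the contracted graph and recursively choose a tree $T'$ in the sparsifier. Return $F\cup T'$. The depth is $O(1/\gamma)$ and the time is $\tilde O(m^{1+\gamma})$.

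We claim that, for fixed $f$, the support of the residual has expected weight at most $\rho_0\,w(\operatorname{supp}f)$, with $\rho_0$ polylogarithmic. Choose $\xi$ with $\nabla\xi=f$ on $F$ and $\nabla\xi=0$ on $T\setminus F$. Put $f_1=f-\nabla\xi$. The gradient is nonzero only on edges whose tree paths meet $F\cap\operatorname{supp}f$. Therefore
$$\mathbb E\,w(\operatorname{supp}f_1)\le(1+\beta)\,w(\operatorname{supp}f).$$

The final residual is $f_2=f_1-\nabla\xi'$, where $\xi'$ is constant on each component of $F$. The weight of $\operatorname{supp}\nabla\xi'$ is half the sum of the cuts around the level sets of $\xi'$. If the sparsifier is accurate, it follows that
$$w(\operatorname{supp}f_2)\le w(\operatorname{supp}f_1)+2w'(\operatorname{supp}f_1)+2w'(\operatorname{supp}f_2).$$
So a factor $\rho'$ for the recursive call gives the factor $(1+\beta)(3+2\rho')$ for this call. If a sample is disconnected, too large or too heavy, we return any spanning tree. Unsuccessful samples contribute $O(1/m)$ to the final expectation, and nothing when $f=0$. This proves the claim.

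Apply the construction to each component of the graph with vertices $v^+,v^-$ and, for each edge $uv$, arcs $u^+v^-$ and $v^+u^-$ labeled $c_{uv}$. Let the residual of $u^+v^-$ be $c_{uv}-\xi(u^+)+\xi(v^-)$, and put $p_v=(\xi(v^+)-\xi(v^-))/2$. Then $r_{uv}$ is the average of the residuals of its two arcs.

For each $j=0,1,2,4,\dots$ up to $2m$, fix in advance $q$ and the least $t_j\ge0$ such that $|c_{uv}-q_u-q_v|>t_j$ for at most $j$ edges. Up to a gradient, the arc labels are then the sum of two labelings. One is supported on at most $2j$ arcs, and the other is bounded by $t_j$. The second has residuals of magnitude at most $2nt_j$. So the expected number of edges with $|r_e|>2nt_j$ is at most $2j\rho_0$.

By Markov's inequality, with probability at least $1/2$ this number is $O(j\rho_0\log m)$ for all these $j$. For arbitrary $q$ and $t$, let $j$ be the first listed value that is at least the count on the right of (2). Then $t_j\le t$, and (2) follows. ∎

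## IV. DECOMPOSITION BY APPROXIMATE COSTS

A *subproblem* is an instance of MCPM on a connected graph with a perfect matching, obtained from $G$ by deletions and contractions. The subproblems made in one step will always be edge-disjoint. They will be bipartite whenever $G$ is.

Suppose that $|c_e-a_e|\le\theta$ for all $e$, and that we have an optimal state for the costs $a$. Form $H$ by adding a vertex $s$, joined to every vertex at cost zero under both $a$ and $c$. This graph is factor-critical and has $\bar n=n+1$ vertices. By Lemma 2 we obtain a complete state $\Sigma$ on $H$ for $a$.

Call an edge *live* if $a'_e\le2\bar n\theta$. Call a blossom $S$ *firm* if $y_S>2\bar n\theta$ or $S=V(H)$. The *piece* of a firm blossom $S$ is formed from the live edges inside $S$ by contracting the maximal firm proper subsets of $S$. Cycle edges are live, so every piece is factor-critical. Each edge lies in at most one piece, and the pieces are found in $\tilde O(m)$ time.

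**Lemma 5.**

(a) For each piece there is a vector $q$ such that $|c_{uv}-q_u-q_v|\le(m+3)^2\theta$ on all its edges.

(b) An optimal state for $c$ on $G$ can be found in $\tilde O(m)$ time, apart from finding optimal states for subproblems that each lie within a piece.

*Proof.* (a) Let $q_u$ be the sum of the duals of the sets that contain $u$ and lie within the same vertex of the piece as $u$. Every other set crossed by an edge of the piece is a blossom that is not firm. There are at most $\bar n/2$ blossoms. The error is therefore at most $\theta+2\bar n\theta+\bar n^2\theta\le(m+3)^2\theta$.

(b) We build new blossoms and duals $\tilde y$ for $c$, treating the firm blossoms from the inside out. When $S$ is treated, the duals strictly inside each vertex of its piece are already known. Subtract these from the costs of the edges that cross their sets. Delete one vertex of the piece, namely the one containing $s$ if there is one. Solve the components as subproblems, and obtain a complete state on the piece by Lemma 2. The dual of a contracted vertex $C$ in this state becomes $\tilde y_C$.

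With the cost offsets kept in a union–find structure, this takes $\tilde O(m)$ time in all. If $G$ is bipartite, every blossom contains $s$, so the subproblems are subgraphs of $G$.

The result is a complete state on $H$, provided that the edges that are not live have nonnegative reduced costs, and that $\tilde y_C\ge0$ for firm $C$. We verify these two conditions.

For a set $S$ of $\Sigma$, put $\lambda(S)=\sum_{R\not\supseteq S}y_R$, and put $\pi_v=\lambda(\{v\})$. The parent of $S$ has $\lambda$-value $\lambda(S)+y_S$. Let $\lambda_{uv}$ be the value of the smallest blossom containing $u$ and $v$. Then

$$a'_{uv}=\ell_{uv}-2\lambda_{uv},\qquad\text{where }\ell_{uv}=a_{uv}+\pi_u+\pi_v. \tag{3}$$

Define $\tilde\lambda,\tilde\pi,\tilde\ell$ in the same way from $c$ and $\tilde y$.

By (1), $\pi_v$ is the least $a$-cost of a perfect matching of $H-v$. It is attained by a live matching that fills all firm blossoms. Also by (1), $\tilde\pi_v$ is the least $c$-cost among live perfect matchings of $H-v$ that fill all firm blossoms. The signs of the firm duals play no part in this assertion. Hence $|\tilde\pi_v-\pi_v|\le(\bar n-1)\theta/2$, and

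$$|\tilde\ell_e-\ell_e|\le\bar n\theta\quad\text{for all }e. \tag{4}$$

We next show that, for distinct vertices $u$ and $v$,

$$2\tilde\lambda_{uv}\le2\lambda_{uv}+\bar n\theta. \tag{5}$$

Let $S$ be the smallest firm blossom containing both. Join $u$ to $v$ by a path of cycle edges within their smallest common blossom of $\Sigma$. Every edge $e$ of this path lies inside $S$, is live, and has $\ell_e\le2\lambda_{uv}$.

Let $R$ be the smallest new blossom containing $u$ and $v$. Some edge $e$ of the path leaves the child of $R$ that contains $u$. This edge belongs to the piece of $S$, and the smallest new blossom containing it lies between $R$ and $S$. The blossoms formed within that piece have nonnegative duals. Hence $\tilde\ell_e\ge2\tilde\lambda(R)$, and (4) gives (5).

By (3)–(5), the new reduced cost of any edge is at least $a'_e-2\bar n\theta$. This is positive if $e$ is not live.

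Finally, let $C\ne V(H)$ be firm, and let $e\in\delta(C)$ be a cycle edge of its new parent. Then
$$2(\tilde\lambda(C)+\tilde y_C)=\tilde\ell_e\ge\ell_e-\bar n\theta\ge2(\lambda(C)+y_C)-\bar n\theta .$$
Applying (5) to vertices in different new children of $C$ gives $2\tilde\lambda(C)\le2\lambda(C)+\bar n\theta$. So $\tilde y_C\ge y_C-\bar n\theta>0$. We thus have a complete state on $H$, and Lemma 2 gives an optimal state on $G$. ∎

## V. SCALING WITH FEW NONZERO COSTS

In this section and the next, the costs vanish outside a given set of $b$ edges. The ends of these edges are *terminals*.

Let the costs $g_e$ be integers with $|g_e|<2^I$, where $I=O(\log^2m)$. Fix an integer $\nu$ with $1\le\nu\le b$, and put $\tau=\lceil b/\nu\rceil$. We work in stages $i=I,\dots,0$, with costs $2\lfloor g_e/2^i\rfloor$. The duals are always integers, and no blossom contains more than $\tau$ terminals.

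The first stage begins with no blossoms and the empty matching. Terminals have dual $-1$, and other vertices have dual 0. Each later stage begins as follows.

**RESCALE**
1. Double all costs and duals, and remove the matching edges between nodes. Call the resulting $Y_v$ the *cap* of $v$.
2. Open every terminal that lies in a blossom.
3. Add 2 to the costs whose next binary digit is 1.
4. For each blossom $B$ that was maximal before step 2, work within $G[B]$. While some exposed vertex is below its cap, search from it. If an outer vertex is at its cap before an augmentation occurs, stop and expose that vertex by (S2).

Every stage then continues as follows.

**ASCEND**
1. Tidy and REMATCH. If fewer than $4\nu$ vertices are exposed, match each exposed $v$ to a new pendant vertex with dual 0, by an edge of cost $Y_v$, and end the stage.
2. Otherwise compute the Gallai–Edmonds decomposition of the tight graph [15]. It gives a set $A$ of nodes and disjoint factor-critical components whose outside neighbors all lie in $A$. The components outnumber the nodes of $A$ by at least $4\nu$. Call a component *light* if it has at most $\tau$ terminals.
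3. Classify the light components and the nodes of $A$ by the parity of their $Y$-values. Choose the class in which the light components outnumber the nodes of $A$ by more.
4. In this class, subtract 1 from the dual of each node of $A$. Make each light component a node, by forming blossoms if necessary, and add 1 to its dual. Remove the matching edges between nodes and return to step 1.

The decomposition and the blossoms in it are obtained from the maximum matching in $\tilde O(m)$ time. After the last stage we delete all added vertices.

**Lemma 6.** In expected time $\tilde O(m^{1+\gamma}b/\nu)$, this procedure finds a state for the costs $2g$ with at most $4\nu(I+1)$ exposed vertices.

*Proof.* Consider RESCALE. Each $B$ needs at most $2\tau+1$ searches, so the time is $\tilde O(\tau m)$. The new blossoms lie inside $B$, and the duals remain integers by (S3). No $Y_v$ exceeds its cap, so the edges leaving $B$ keep nonnegative reduced costs.

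Let $N$ be the final matching in $B$. Its exposed vertices are at their caps. So the new objective in $B$ is the cost of $N$ plus the caps of its exposed vertices. The duals after step 1 are feasible for the increased costs, and (1) shows that their objective in $B$ is at most this quantity. Hence steps 2–4 do not lower the objective.

The previous stage ended with an optimal state on the enlarged graph, and step 3 raises the optimum by at most $2b$. Thus ASCEND begins with an objective within $2b$ of the optimum. The same holds in the first stage, where all costs are 0 or $-2$.

In ASCEND all costs are even, so the parity of $Y$ is constant along tight edges and the classes are well defined. A tight edge leaving a raised component enters a lowered node. An edge between two raised components has positive even reduced cost. Any other edge leaving a raised component has reduced cost at least 1, and a lowered blossom has dual at least 1. So step 4 gives a state.

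At most $2b/\tau\le2\nu$ components are not light. Step 4 therefore raises the objective by at least $(4\nu-2\nu)/2=\nu$, and it is executed at most $2\tau$ times in a stage. A stage increases the magnitudes of the duals by at most a polynomial factor, so all integers have polylogarithmic length. This proves the time bound.

The added edges are bridges, so no added vertex lies in a blossom. Fewer than $4\nu(I+1)$ vertices are added, and deleting one exposes at most one other vertex. ∎

## VI. TRUNCATED SEARCHES

Let the real costs $a$ vanish outside a set of $b$ edges, and fix $U$ with $1\le U\le m/20$. We want to match the remaining exposed vertices in about $U$ time each, rather than $m$.

We first identify the states that separate the graph. Given a state $\Sigma$ for $a$, open and delete all terminals, and then tidy. Call the result $\hat\Sigma$. All its costs are zero.

Every set strictly inside a blossom of $\hat\Sigma$ has dual zero. This follows by induction from the inside out, since the duals of consecutive children on an odd cycle sum to zero. Hence the duals of adjacent nodes $A,B$ satisfy $\hat y_A+\hat y_B\le0$, with equality exactly on tight edges.

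The *parts* of $\Sigma$ are the subgraphs induced by the maximal blossoms of $\hat\Sigma$ and the components of its tight graph. At most one part has more than $m-U$ edges, and we call it the *giant* part. We say that $\Sigma$ is *split* in either of two cases:

- there is no giant part;
- the giant part is bipartite and $G$ is not.

This can be tested in $\tilde O(m)$ time.

**Lemma 7.** Given a state for $a$ with $k$ exposed vertices, an optimal state for any costs $c$ can be found in $\tilde O((k+b)m)$ time, apart from finding optimal states for subproblems that each lie within a part.

*Proof.* We first build a state for $c$ on the graph of $\hat\Sigma$. For each maximal blossom $B$, delete a vertex of $G[B]$, solve the components, and obtain a complete state on $G[B]$ by Lemma 2. Subtract the duals so found from the costs of the edges leaving $B$.

Now take the subgraph of the tight graph of $\hat\Sigma$ induced by its matched nodes. It has a perfect matching. Solve its components for the modified costs, and use the resulting vertex duals as the duals of these nodes. Give each unmatched node a dual so low that its edges in this tight graph have nonnegative reduced costs.

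Rank the distinct nonzero values of $|\hat y_A|$ in increasing order, starting at 1. Let $\sigma_A$ be the rank of $|\hat y_A|$ with the sign of $\hat y_A$, or 0 if $\hat y_A=0$. Then $\sigma_A+\sigma_B=0$ on the edges of the tight graph, and $\sigma_A+\sigma_B\le-1$ on all other edges between nodes. Also $\sigma_B\ge1$ for each maximal blossom $B$.

Add $\Gamma\sigma_A$ to the new dual of each node $A$ of $\hat\Sigma$, where $\Gamma$ is the largest absolute value of a current dual or reduced cost. Matching edges and cycle edges stay tight. All reduced costs and all blossom duals become nonnegative. So we have a state for $c$, with $O(k+b)$ exposed vertices. Put back the terminals with sufficiently low duals, and finish with $O(k+b)$ searches. ∎

A state that is not split has an almost trivial dual.

**Lemma 8.** Suppose that $\Sigma$ is not split. There is a vertex set $W$ spanning more than $m-U$ edges, and hence with $\operatorname{vol}(V\setminus W)<2U$, such that:

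(a) If $G$ is not bipartite, every set with nonzero dual contains $W$ or is disjoint from it.

(b) If $G$ is bipartite, there is an $\eta$ such that the vertices of $W$ have dual $\eta$ in one color class and $-\eta$ in the other.

(c) If $\Sigma$ is optimal, with matching $M^*$, then $a(N)\ge a(M^*)$ for every matching $N$ that exposes exactly two vertices, both in $W$.

*Proof.* Let $W$ be the set of vertices of $G$ in the giant part. If this part is a blossom, its proper subsets in the family have dual zero, and (a) follows.

Otherwise the part is a connected graph with $\hat y_A+\hat y_B=0$ on every edge. If $G$ is bipartite, there are no blossoms, and this gives (b). If $G$ is not bipartite, neither is the part. All its nodes then have dual zero and are singletons. A blossom with positive dual that was discarded by OPEN cannot separate $W$, because the edges leaving it are not tight in $\hat\Sigma$. This gives (a).

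For (c), use $a(N)\ge\sum_Sy_S|N\cap\delta(S)|$. In case (a), a set with nonzero dual contains both exposed vertices or neither. Being odd, it is crossed by $N$, and exactly once if it is a singleton. In case (b), the two exposed vertices lie in opposite classes, so their duals cancel. In both cases $a(N)\ge\sum_Sy_S=a(M^*)$. ∎

The *support* of a state is the union of its sets with nonzero dual. A tidy state is *thin* if its support has volume less than $2U$.

A state that is not split can be made thin at the price of two more exposed vertices. In case (a), open a vertex of $W$ and tidy. In case (b), subtract $\eta$ from the duals of one color class and add it to the other.

**LOCAL($\Sigma_0$)**
1. If $\Sigma_0$ is split, return it. Otherwise make a copy of it thin, and work with the copy.
2. Perform $2\lceil\log_2(m+1)\rceil$ rounds of the following steps.
   - Take in turn the vertices exposed at the start of the round, and search from each one that is still exposed. If the outer vertices reach volume at least $16U$, stop before any further scan or dual change. Then choose an outer vertex $z$ with probability proportional to its degree, and expose it by (S2).
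   - After each search, tidy. If the state is not thin, return it.
   - At the end of the round, REMATCH. If the matching is perfect, return the state.
3. Return the optimal state $\Sigma^*$ obtained from $\Sigma_0$ by ordinary searches, with a fixed rule for all choices.

**Lemma 9.** Let $\Sigma_0$ have $k$ exposed vertices. LOCAL returns a state that is optimal or split and has at most $k+2$ exposed vertices. Its expected time is $\tilde O(m^{1+\gamma}+kU)$, apart from $\tilde O(km)$ time that is spent only when the returned state is split.

*Proof.* A thin state has fewer than $2U$ vertices in blossoms. By (S4), a truncated search takes $\tilde O(U)$ time, including the update of the support. The number of exposed vertices never increases in step 2. So steps 1 and 2 meet the time bound.

After a search from a thin state, the union of the sets with positive dual has volume less than $2U+16U<m-U$. Suppose that the new state is not split, and apply Lemma 8 to it. In case (a), no set with nonzero dual can contain $W$. In case (b), $\eta$ must be zero. So the state is thin. Thus a state returned because it is not thin is split.

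The state $\Sigma^*$ is determined before any random choice in LOCAL. It remains to show that, if $\Sigma^*$ is not split, step 3 is reached with probability at most $1/m$. Let $M^*$ be its matching, and let $W^*$ be the set given by Lemma 8.

Call a chosen vertex $z$ *good* if $z\in W^*$ and $Y_z=0$. The duals at the end of a search do not depend on the choice of $z$. If they give a thin state, the vertices that are not good have volume less than $4U$. So $z$ is good with probability at least $3/4$. By (S1), $Y_z$ does not change while $z$ remains exposed and is not the root of a search.

Suppose that a round reaches REMATCH with matching $M$. Every exposed vertex was chosen in this round, and we call it good if its latest choice was good. The symmetric difference $M\oplus M^*$ contains disjoint paths that pair the exposed vertices. Let $P$ be such a path with two good ends. The matching $M^*\oplus P$ exposes exactly these ends, so Lemma 8(c) gives
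$$a(M\oplus P)-a(M)=a(M^*)-a(M^*\oplus P)\le0 .$$

Obtain $N$ from $M$ by augmenting along all paths with two good ends. Their ends have $Y=0$. Hence, for the current duals, the left side of (1) is no larger for $N$ than for $M$. For $M$ it equals the objective. Therefore $N$ is tight and fills every blossom with positive dual, in particular every node.

It follows that REMATCH leaves no more exposed vertices than $N$ does. This is at most twice the number of choices that were not good. Count zero exposed vertices once the procedure has returned. Then each round at least halves the expected number of exposed vertices. There are at most $m+1$ at the start, so step 3 is reached with probability at most $1/(m+1)$. ∎

## VII. AN $\tilde O(m^{(5+\gamma)/3})$ IMPLEMENTATION

For a problem with $m$ edges, put
$$X=m^{(2+\gamma)/3},\qquad \nu=\lceil m^{(1+2\gamma)/3}\rceil ,$$
and let $\Lambda$ be the least power of two that is at least $2(m+3)^3$. Note that

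$$m^{1+\gamma}/\nu\le X,\qquad \nu m/X=O(X),\qquad \nu=O(X). \tag{6}$$

We first describe the rounding. Let $r$ be normalized costs with more than $\nu$ nonzero entries. Let $h(t)$ be the number of edges with $|r_e|>t$, and let $\theta_0$ be the $(\nu+1)$st largest $|r_e|$.

The numbers $h(\theta_0\Lambda^{-i})$, for $i\ge1$, lie between $\nu+1$ and $m$. So they cannot more than double at each of $\log_2m$ successive steps. We can therefore find $\theta=\theta_0\Lambda^{-i}$, with $2\le i=O(\log m)$, such that $b=h(\theta)$ satisfies

$$b>\nu,\qquad h(\Lambda\theta)\ge b/2. \tag{7}$$

Define
$$a_e=\begin{cases}r_e,&|r_e|>\theta_0,\\ \theta\lfloor r_e/\theta\rfloor,&\theta<|r_e|\le\theta_0,\\ 0,&|r_e|\le\theta.\end{cases}$$
Then $|r_e-a_e|\le\theta$, and $a$ vanishes outside $b$ edges. The integers $\lfloor r_e/\theta\rfloor$ have $O(\log^2m)$ bits and are found by doubling and comparison.

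Apply Lemma 6 to these integers, giving cost zero to the other edges, and multiply the duals by $\theta/2$. At most $\nu$ edges have $|r_e|>\theta_0$. Give them their costs by Lemma 1. This produces a state for $a$ with $\tilde O(\nu)$ exposed vertices, which we call the *initial state* for $r$.

The following procedure returns an optimal state, and calls itself on all subproblems. A state for $r$ is converted into a state for $c$ by adding $p$ to the singleton duals.

**SOLVE($G,c$)**
1. If $m$ is below a suitable constant, use ordinary searches and return.
2. Draw $\lceil\log_2m\rceil$ independent normalizations by Lemma 4. If one has at most $\nu$ nonzero costs, start from any perfect matching with zero costs and duals. Insert the nonzero costs by Lemma 1, finish by ordinary searches, and return.
3. Otherwise make one *attempt* for each normalization $r$, in order of increasing $b$.
   - Compute the initial state, and put $U=bm/X$.
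   - If $U>m/20$, make the state optimal for $a$ by ordinary searches. Otherwise apply LOCAL. If LOCAL returns a split state, finish by Lemma 7 and return.
   - The state is now optimal for $a$. Compute the pieces of Section IV. If each has at most $m-b/(2\rho)$ edges of $G$, finish by Lemma 5(b), applied to $r$, and return.
4. If all attempts fail, solve the problem by ordinary searches.

**Theorem 1.** Under the assumption of Section I, SOLVE finds a minimum-cost perfect matching and an optimal dual solution, for arbitrary real costs, in expected time $\tilde O(m^{(5+\gamma)/3})$.

*Proof.* By Lemmas 1, 5 and 7, every state returned is optimal, whatever the random choices were.

We first show that an attempt succeeds if $r$ satisfies (2). Suppose that a piece has $m-j$ edges of $G$. Take $q$ from Lemma 5(a), and put $t=(m+3)^2\theta$. Since $2nt\le\Lambda\theta$, inequalities (2) and (7) give
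$$b/2\le h(\Lambda\theta)\le\rho j .$$
This is the condition tested in step 3. Hence step 4 is reached with probability at most $1/m$.

Put $\alpha=(5+\gamma)/3$, so that $m^\alpha=mX$. Give a problem the potential $m^\alpha$ if its graph is bipartite, and $2m^\alpha$ otherwise. The *drop* of a call is its potential minus the potentials of its subproblems. We show that the expected work of a call, excluding recursion, is at most a polylogarithmic multiple of its expected drop.

If the subproblems have $m_i\le m-j$ edges each, then
$$\sum_i m_i^\alpha\le m(m-j)^{\alpha-1}\le m^\alpha-\tfrac23jX .$$
Subproblems of bipartite graphs are bipartite, so the drop is at least $\frac23jX$. We obtain the following bounds.

- A call that ends by Lemma 5 has drop $\Omega(bX/\rho)$.
- A call that ends by Lemma 7 has drop $\Omega(UX)=\Omega(bm)$. If there is no giant part, this is the case $j=U$. Otherwise $G$ is not bipartite, and its giant part is bipartite with $m_1>m/2$ edges. The drop is then at least $2m^\alpha-m_1^\alpha-2(m-m_1)^\alpha\ge m_1^\alpha\ge UX$.
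- A call with no subproblems has drop at least $mX$.

The attempts are made in order of increasing $b$. So once an attempt with parameter $b$ is begun, the call has drop $\Omega(bX/\rho)$, however it ends. In particular, every call that passes step 1 has drop $\Omega(\nu X/\rho)$.

We now compare the work with these bounds, using (6).

- Normalization takes $\tilde O(m^{1+\gamma})=\tilde O(\nu X)$ time. A finish in step 2 takes expected time $\tilde O(m^{1+\gamma}+\nu m)=\tilde O(mX)$.
- In an attempt, the initial state takes expected time $\tilde O(m^{1+\gamma}b/\nu)=\tilde O(bX)$.
- LOCAL takes expected time $\tilde O(m^{1+\gamma}+\nu U)=\tilde O(bX)$, apart from its extra work on a split state. The ordinary searches used when $U>m/20$ obey the same bound.
- The extra work on a split state, in Lemmas 7 and 9, is $\tilde O(bm)$. It occurs only in a call with drop $\Omega(bm)$.
- Step 4 takes $\tilde O(m^2)$ time and is reached with probability at most $1/m$. It contributes $\tilde O(m)=\tilde O(\nu X)$.

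This proves the claim about a single call, for every cost vector. By induction over the recursion, the expected total time is at most a polylogarithmic multiple of the initial potential, which is at most $2m^\alpha$. ∎

On rational input written over a common denominator, an addition, subtraction or halving lengthens a number by at most a constant number of bits. We may also switch to ordinary searches after $m^3$ operations, without changing the expected time bound. The algorithm is therefore strongly polynomial.

**Corollary 1.** MCPM with arbitrary real costs can be solved in expected time $\tilde O(m^{11/6})$. With the cardinality algorithm of [18], it can be solved in expected time $O(m^{5/3+\varepsilon})$ for every fixed $\varepsilon>0$. The same bounds hold when each vertex $v$ may be left exposed at a real cost $d_v$, and hence for maximum-weight matching.

*Proof.* Take $\gamma=1/2$ and $\gamma=\min(\varepsilon,1/2)$, respectively. For the last statement, take two copies of $G$ and join the two copies of each $v$ by an edge of cost $2d_v$. A minimum-cost perfect matching of this graph restricts to an optimal solution in either copy. ∎

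## References

[1] M. O. Ball and U. Derigs, An analysis of alternative strategies for implementing matching algorithms. *Networks* 13 (1983) 517–549.

[2] A. A. Benczúr and D. R. Karger, Randomized approximation schemes for cuts and flows in capacitated graphs. *SIAM J. Comput.* 44 (2015) 290–319.

[3] M. Cygan, H. N. Gabow, and P. Sankowski, Algorithmic applications of Baur-Strassen's theorem: Shortest cycles, diameter, and matchings. *J. ACM* 62 (2015).

[4] R. Duan, S. Pettie, and H.-H. Su, Scaling algorithms for weighted matching in general graphs. *ACM Trans. Algorithms* 14 (2018).

[5] J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Natl. Bur. Standards* 69B (1965) 125–130.

[6] M. Elkin, Y. Emek, D. A. Spielman, and S.-H. Teng, Lower-stretch spanning trees. *SIAM J. Comput.* 38 (2008) 608–628.

[7] J. T. Fineman, Single-source shortest paths with negative real weights in $\tilde O(mn^{8/9})$ time. *Proc. STOC* (2024).

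[8] S. Forster, D. Nanongkai, T. Saranurak, L. Yang, and S. Yingchareonthawornchai, Computing and testing small connectivity in near-linear time and queries via fast local cut algorithms. *Proc. SODA* (2020).

[9] H. N. Gabow, A scaling algorithm for weighted matching on general graphs. *Proc. FOCS* (1985).

[10] H. N. Gabow, Data structures for weighted matching and extensions to $b$-matching and $f$-factors. *ACM Trans. Algorithms* 14 (2018). Preliminary version in *Proc. SODA* (1990).

[11] Z. Galil, S. Micali, and H. Gabow, An $O(EV\log V)$ algorithm for finding a maximal weighted matching in general graphs. *SIAM J. Comput.* 15 (1986) 120–130.

[12] A. Gupta and K. Talwar, Approximating unique games. *Proc. SODA* (2006).

[13] I. M. Hair, G. Z. Li, J. Li, and J. Zhang, Bellman-Ford in almost-linear time. arXiv:2607.19346 (2026).

[14] R. J. Lipton and R. E. Tarjan, Applications of a planar separator theorem. *SIAM J. Comput.* 9 (1980) 615–627.

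[15] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, Amsterdam (1986).

[16] A. Mądry, Fast approximation algorithms for cut-based problems in undirected graphs. *Proc. FOCS* (2010).

[17] S. Micali and V. V. Vazirani, An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs. *Proc. FOCS* (1980).

[18] OpenAI, Almost-linear-time maximum-cardinality matching in general graphs. Preprint, github.com/openai/math (2026).

[19] S. Pettie, A simple reduction from maximum weight matching to maximum cardinality matching. *Inform. Process. Lett.* 112 (2012) 893–898.

[20] H. Räcke, Optimal hierarchical decompositions for congestion minimization in networks. *Proc. STOC* (2008).

[21] É. Tardos, A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5 (1985) 247–255.
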